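# On Replacing $\ell_0$ Minimization by Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feuer and Nemirovski showed that $\ell_1$ minimization in a pair of orthonormal bases of coherence $M$ can fail at $(\sqrt2-0.5)/M$ terms, short of the uniqueness bound $1/M$. We show that their bound applies to every convex penalty that depends only on the magnitudes of the coefficients. Without this symmetry, linear programming is as strong as any algorithm. For rational dictionaries whose $k$-sparse representations are unique, these representations can be found in polynomial time if and only if they are the unique minimizers of a norm given by a linear program that can be built in polynomial time from the dictionary and $k$ alone. Such norms recover all $k$-sparse vectors from $2k$ Vandermonde measurements. They also cover every $k<1/M$ in every real pair of orthonormal bases, with size polynomial in the dimension and in $\log\frac1{1-kM}$.

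**Index Terms**—Convex penalty, dictionary, linear programming, sparse representation.

## I. INTRODUCTION

Let $D$ be a real $N\times n$ matrix of rank $N$, called a dictionary, and let $y\in\mathbb R^N$. Donoho and Huo [1], Elad and Bruckstein [2], and Feuer and Nemirovski [3] compare the problems

$$(P_0)\qquad \text{minimize } \|z\|_0\quad\text{subject to } Dz=y$$

and

$$(P_1)\qquad \text{minimize } \|z\|_1\quad\text{subject to } Dz=y,$$

where $\|z\|_0$ counts the nonzero entries of $z$. Their dictionary is $D=[\Phi,\Psi]$, with $\Phi$ and $\Psi$ orthogonal. Its coherence $M$ is the largest absolute value of an entry of $\Phi^T\Psi$. A representation with fewer than $1/M$ terms is the only solution of $(P_0)$ [2]. For $(P_1)$ the range is smaller.

**Theorem 1 ([2], [3]):** If $\|x\|_0<(\sqrt2-0.5)/M$, then $x$ is the only solution of $(P_1)$ for $y=Dx$. For the identity and the Sylvester–Hadamard basis of order $2^{2r-1}$, this conclusion fails for some $k$-sparse $x$ whenever $\sqrt2-0.5\le kM\le1$.

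The reason for studying $(P_1)$ is that it is a linear program. Theorem 1, however, concerns just one linear program. It does not tell us whether the loss is caused by the $\ell_1$ norm, by linear programming, or by convexity. We therefore consider

$$(P_R)\qquad \text{minimize } R(z)\quad\text{subject to } Dz=y.$$

The *penalty* $R$ is a finite convex function on $\mathbb R^n$. It may depend on $D$ and on the sparsity level $k\ge1$, but not on $y$.

Write $\Sigma_k=\{x\in\mathbb R^n:\|x\|_0\le k\}$. We call $R$ *$k$-exact* if every $x\in\Sigma_k$ is the only solution of $(P_R)$ for $y=Dx$. We call it *sign-invariant* if it depends only on $|z_1|,\dots,|z_n|$. An *LP norm of size $m$* is a norm of the form

$$R(z)=\min\{c^Tu:\ Au\le Bz\},\tag{1}$$

where $A$ has at most $m$ rows and $m$ columns. For such a norm, $(P_R)$ is a linear program.

Earlier work suggests that convex methods are weaker than general algorithms. Dragotti and Lu [4] close the gap left by Theorem 1 for the Fourier and canonical bases, but by an algebraic method. Prony's method needs only $2k$ measurements, while $(P_1)$ needs order $k\log(n/k)$ for every matrix [5]. The $\ell_1$ norm is optimal among convex penalties under criteria based on restricted isometry constants [6]. There are also lower bounds for convex penalties chosen independently of a Gaussian dictionary [7], and for penalties $\|Pz\|_1$ adapted to the covariance of a random dictionary [8]. To our knowledge, the power of the full class (1) has not been determined.

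We first show that both the bound of Theorem 1 and the $k\log(n/k)$ bound extend to all sign-invariant penalties. Our main result, Theorem 9, is that general LP norms have no such limitation. For rational dictionaries with unique $k$-sparse representations, $(P_0)$ can be replaced on $\Sigma_k$ by an efficiently constructed LP norm exactly when it can be solved there efficiently by any method.

Two known facts are close to this. Linear programs can simulate computations on Boolean inputs [9], [10]. Also, every continuous piecewise affine map is obtained from the solution of a parametric linear program, with a size that depends on the number of pieces [11]. Neither fact suffices here. The signal is real and enters only through $Dz=y$. The decoder has $\binom nk$ supports to handle, and it must be exact however widely the coefficients differ in magnitude.

Our construction borrows three further ideas. Extracting binary digits and repairing the errors by medians of shifted copies comes from neural network approximation [12]. The outer iteration is a continuous variant of orthogonal matching pursuit [13]. Rounding that preserves linear relations follows Frank and Tardos [14].

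## II. MAIN RESULT

Throughout, $\|\cdot\|$ without a subscript is the maximum norm, or the operator norm it induces. The *length* of a rational object is the number of bits needed to write it.

We begin with the two lower bounds. For these, a sign-invariant $k$-exact penalty $R$ may be replaced by the gauge $\rho$ of the set $\{R\le R(0)+1\}$. This gauge is a sign-invariant seminorm, and hence is nondecreasing in each $|z_i|$.

It is also $k$-exact. To see this, let $x\in\Sigma_k$, $z\ne x$ and $Dz=Dx$. If $\rho(x)>0$, scale both vectors so that $\rho(x)=1$. Then $R(z)>R(x)=R(0)+1$, so $\rho(z)>1$. If $\rho(x)=\rho(z)=0$, then $R$ is bounded above, and thus constant, on the line spanned by $z-x$. This contradicts exactness at $0$.

**Proposition 2:** Let $N=2^{2r-1}$ and $D=[I,U]$, where $U$ is the normalized Sylvester–Hadamard matrix, so that $M=N^{-1/2}$. If $kM\ge\sqrt2-0.5$, then no sign-invariant penalty is $k$-exact for $D$. Moreover, no single penalty of any kind is $k$-exact for all pairs of orthonormal bases of this order and coherence.

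*Proof:* Index each basis by a copy of $\mathbb F_2^{2r-1}$, and put $m=2^{r-1}$. By a *flat* we mean an affine subspace with $m$ elements in either copy.

We use the null vectors of [3]. The Hadamard transform of the indicator of a flat has modulus $1/\sqrt2$ on a subspace with $2m$ elements, and vanishes elsewhere. So for every flat $V$ there are a set $W$ in the other copy, consisting of two disjoint flats, and a vector $h$ with

$$Dh=0,\qquad |h|=\sqrt2\,1_V+1_W.$$

Let $t=\lceil(1-1/\sqrt2)m\rceil$. Then $t\le m$ and $m+t\le k$. Since $\sqrt2$ is irrational, $t/m>1-1/\sqrt2$.

Suppose that $\rho$ is a $k$-exact sign-invariant seminorm. There is a compact set $\mathcal G$ of nonnegative vectors such that $\rho(z)=\max_{g\in\mathcal G}g^T|z|$. Write $g(T)=\sum_{i\in T}g_i$.

Choose a flat $V$ that maximizes $\rho(1_V)$, and take the corresponding $W$ and $h$. The maximum is positive, since $\rho\not\equiv0$. Let $\mathcal G_0=\{g\in\mathcal G:g(V)=\rho(1_V)\}$. Now choose $g^*\in\mathcal G_0$ and a $t$-element set $T\subset W$ that jointly maximize $g^*(T)$.

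Let $h_V$ and $h_T$ be the restrictions of $h$ to $V$ and $T$. For $0<\epsilon<1$, put

$$x_\epsilon=h_V+\epsilon h_T\in\Sigma_k,\qquad z_\epsilon=x_\epsilon-\epsilon^2h.$$

For every $g$,

$$g^T|z_\epsilon|=\sqrt2\,g(V)+\epsilon g(T)-\epsilon^2\Delta(g),\qquad \Delta(g)=\sqrt2\,g(V)+2g(T)-g(W).\tag{2}$$

Let $g_\epsilon$ maximize (2) over $\mathcal G$, and let $g$ be a limit point of $g_\epsilon$ as $\epsilon\to0$. Compare $g_\epsilon$ with $g^*$ in (2), using $g_\epsilon(V)\le g^*(V)$. This gives $g\in\mathcal G_0$ and $g(T)\ge g^*(T)$.

By the choice of $T$, it follows that $T$ carries $t$ largest entries of $g$ on $W$. Hence $g(T)\ge\frac t{2m}g(W)$. By the choice of $V$, we have $g(W)\le2g(V)$. Therefore

$$\Delta(g)\ge\big(\sqrt2-2(1-t/m)\big)g(V)>0.$$

For some $\epsilon$ we then have $\Delta(g_\epsilon)>0$, and so

$$\rho(z_\epsilon)=g_\epsilon^T|x_\epsilon|-\epsilon^2\Delta(g_\epsilon)<\rho(x_\epsilon).$$

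Since $Dz_\epsilon=Dx_\epsilon$, this is a contradiction.

For the last assertion, suppose that $R$ is $k$-exact for all the pairs $DE$, where $E$ is a diagonal matrix of signs. Then $\sum_ER(Ez)$ is sign-invariant and $k$-exact for $D$, which we have excluded. ∎

The second bound combines the packing argument of [5] with the extremal problem behind Lozanovskii's factorization [15].

**Proposition 3:** If an $N\times n$ dictionary with $n>N$ has a sign-invariant $2\ell$-exact penalty, then

$$N\ge\frac{\ell}{2\ln5}\,\ln\frac{n-N}{4\ell}.$$

*Proof:* We may assume that $n-N>4\ell$. Let $\rho$ be the associated seminorm. By exactness at $0$, the columns with $\rho(e_i)=0$ are independent. So at least $n-N$ indexes have $\rho(e_i)>0$. Among these indexes there are at least $((n-N)/4\ell)^{\ell/2}$ sets $S$ of size $\ell$ whose pairwise intersections have fewer than $\ell/2$ elements [16, Lemma 10.12].

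For each such $S$, let $x^S$ maximize $\prod_{i\in S}x_i$ over the nonnegative vectors supported in $S$ with $\rho(x)\le1$. The first-order optimality condition gives

$$\rho(z)\ge\frac1\ell\sum_{i\in S}\frac{z_i}{x_i^S}$$

for all $z\ge0$ supported in $S$. By monotonicity, $\rho(x^S-x^{S'})\ge|S\setminus S'|/\ell>1/2$ for $S\ne S'$.

The seminorm $y\mapsto\inf\{\rho(z):Dz=y\}$ on $\mathbb R^N$ takes the value $\rho(x)$ at $Dx$ for all $x\in\Sigma_{2\ell}$. So the points $Dx^S$ lie in its unit ball and are more than $1/2$ apart. After factoring out the null space of this seminorm, a comparison of volumes bounds their number by $5^N$. ∎

We now turn to the construction of LP norms. The first step is to merge a sequence of linear programs into one.

A *chain* with input $y$ is a finite sequence of programs, the $t$th of which is

$$\text{minimize } c_t^Tu_t\quad\text{subject to } A_tu_t\le B_t(y,u_1,\dots,u_{t-1}),\tag{3}$$

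with $B_t$ linear. We require that (3) be feasible whenever $u_1,\dots,u_{t-1}$ satisfy the earlier constraints, and that its objective be nonnegative on its feasible set. A *run* is a sequence $(u_t)$ in which each $u_t$ solves (3).

**Proposition 4:** For every chain there is a number $\Omega>0$ with the following property. For every $y$, the minimum of $\sum_t\Omega^{-t}c_t^Tu_t$ under all the constraints (3) is attained, and every minimizer is a run. For a rational chain, a rational $\Omega$ can be computed in polynomial time.

*Proof:* We use Hoffman's bound [17]. For every matrix $A$ there is a constant $H(A)$ such that, if $\{u:Au\le b\}$ is nonempty, any $u$ lies within $H(A)\|(Au-b)_+\|$ of this set. For rational $A$ one may take $\log H(A)$ to be a fixed polynomial in the length of $A$ [18, Ch. 10].

Let $H\ge1$ bound all the numbers

$$\|c_t\|_1,\qquad H(A_t)\|B_t\|,\qquad H\!\left(\begin{bmatrix}A_t\\c_t^T\end{bmatrix}\right),$$

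and put $\Omega=3H^3$. The merged program is feasible and has a nonnegative objective, so it has a minimizer.

Suppose that, in a minimizer, $c_t^Tu_t$ exceeds the optimum of (3) by $\gamma>0$. Replace $u_t$ by a solution of (3) at distance at most $H\gamma$. Then restore the feasibility of $u_{t+1},u_{t+2},\dots$ in turn. By induction, $u_{t+l}$ needs to move by at most $H^{l+1}\gamma$. The merged objective changes by at most

$$\Omega^{-t}\gamma\Big(-1+\sum_{l\ge1}\Omega^{-l}H^{l+2}\Big)\le-\tfrac12\Omega^{-t}\gamma<0,$$

a contradiction. ∎

The simplest program in a chain minimizes $u$ subject to $u\ge0$ and $u\ge a$, where $a$ is a linear form in the input and the earlier variables. We call it a *ramp*. Its solution is $a_+$. Since $\max(a,a')=a+(a'-a)_+$, one ramp also yields a maximum or a minimum.

Next we make ramps imitate a digital computation. Fix an integer $b\ge3$ and put $\delta=2^{2-b}\le1/2$. A *grid point* is a vector

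$$\tilde y=\delta a-\mathbf 1,\qquad a\in\{0,\dots,2^b-1\}^N.$$

We consider Boolean circuits, made of AND and NOT gates, that read the binary digits of $a$ and return the indicator of a set $I(\tilde y)\subset\{1,\dots,n\}$. The *size* of a circuit counts its inputs, gates and outputs.

Rounding to the grid is discontinuous, so ramps cannot perform it. They can, however, reproduce every answer on which the nearby grid points agree.

**Proposition 5:** For every such circuit of size $s$ there is a map $p:\mathbb R^N\to\mathbb R^n$, composed of linear operations and $O(N^2s)$ ramps, with the following properties. Let $r\in\mathbb R^N$ and $\mu=\|r\|$.

1. $0\le p_i(r)\le\mu$ for all $i$.
2. If $\mu>0$ and $i\in I(\tilde y)$ for every grid point $\tilde y$ within $\delta$ of $r/\mu$, then $p_i(r)=\mu$.
3. If $\mu>0$ and $i\notin I(\tilde y)$ for every such grid point, then $p_i(r)=0$.

*Proof:* First compute $\mu$ with $O(N)$ ramps. All our operations are positively homogeneous, so $p(0)=0$. Assume now that $\mu>0$.

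For each *offset* $o\in\{0,\dots,2N\}$ and each coordinate $j$, define

$$\tau_j=\frac{r_j/\mu+1}{4}+\frac{2^{-b}o}{2N+1}\in[0,1),\qquad a_j=\lfloor2^b\tau_j\rfloor.$$

The grid point $\delta a-\mathbf 1$ is within $\delta$ of $r/\mu$. Call the offset *good* if every $2^b\tau_j$ is at distance at least $1/(4N+2)$ from the integers. Each coordinate spoils at most one offset. Hence at least $N+1$ offsets are good.

Let $G=2^b(2N+1)$. For each offset and coordinate, start from $\xi_0=\mu\tau_j$, which is linear in $(r_j,\mu)$. For $l=1,\dots,b$ compute

$$\beta_l=\min\big(\mu,\;G(2\xi_{l-1}-\mu)_+\big),\qquad \xi_l=2\xi_{l-1}-\beta_l.$$

Suppose that the offset is good and that $\xi_{l-1}/\mu$ is the fractional part of $2^{l-1}\tau_j$. Then

$$|2\xi_{l-1}/\mu-1|\ge\operatorname{dist}(2^l\tau_j,\mathbb Z)\ge2^{l-b}\operatorname{dist}(2^b\tau_j,\mathbb Z)\ge1/G.$$

So $\beta_l/\mu$ is the $l$th binary digit of $\tau_j$, and $\xi_l/\mu$ is the fractional part of $2^l\tau_j$. By induction we obtain all the digits of $a_j$, each multiplied by $\mu$.

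For each offset, feed these numbers to a copy of the circuit in which AND is replaced by the minimum and NOT by $\beta\mapsto\mu-\beta$. At a good offset the output is $\mu$ times the indicator of $I(\delta a-\mathbf 1)$.

Finally, let $p_i(r)$ be the median of the $2N+1$ values of the $i$th output. A sorting network computes it with $O(N^2)$ ramps. The good offsets form a majority, so the median lies between the smallest and the largest of their values. This gives all three properties. The number of ramps is $O(Ns+nN^2)=O(N^2s)$. ∎

Multiplying $D$ by a positive constant does not affect exactness. We therefore normalize $D$ and choose $K\ge1$ so that

$$\|D\|\le1,\qquad \|x\|\le K\|Dx\|\ \ (x\in\Sigma_k),\qquad \min_{Dz=y}\|z\|\le K\|y\|\ \ (y\in\mathbb R^N).\tag{4}$$

Such a $K$ exists whenever every $k$ columns are independent.

We call a circuit a *locator of precision $\delta$* if, for all grid points $\tilde y$ and all $x\in\Sigma_k$ with $\|\tilde y-Dx\|\le2\delta$,

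$$\{i:|x_i|\ge1/2\}\subset I(\tilde y)\subset\operatorname{supp}x.\tag{5}$$

A locator has finite precision and need only detect large coefficients. Still, it yields a norm that recovers all the coefficients exactly.

**Proposition 6:** Suppose that (4) holds and that there is a locator of size $s$ and precision $\delta$. Then there is an LP norm $R$ of size $O(kN^2s)$ such that, for every $y\in\mathbb R^N$, every solution $\hat z$ of $(P_R)$ and every $x\in\Sigma_k$,

$$\|\hat z-x\|\le\frac{(2k+3)K}{\delta}\,\|y-Dx\|.\tag{6}$$

In particular, $R$ is $k$-exact. If $D$ and $K$ are rational, a rational description (1) can be computed in polynomial time from $D$, $k$, $K$ and the locator.

*Proof:* Put $z^0=q^0=0\in\mathbb R^n$, and write $r^j=y-Dz^j$ and $\mu_j=\|r^j\|$. For $j=0,\dots,k-1$, compute by ramps

$$q_i^{j+1}=\max\big(p_i(r^j),\ \min(q_i^j,\mu_j)\big).$$

Then let $z^{j+1}$ solve the linear program

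$$\text{minimize }\|y-Dz\|\quad\text{subject to } |z_i-z_i^j|\le2K(q_i^{j+1})_+,\quad 1\le i\le n.\tag{7}$$

Each positive part in (7) is the variable of a separate ramp, so it is nonnegative whenever the earlier constraints hold. Thus (7) is always feasible, and we have defined a chain. In every run,

$$0\le q_i^{j+1}\le\mu_j,\qquad \mu_{j+1}\le\mu_j,\qquad\|z^{j+1}-z^j\|\le2K\mu_j.\tag{8}$$

Fix a run and a vector $x\in\Sigma_k$. Let $S=\operatorname{supp}x$ and $\eta=\|y-Dx\|$. We claim the following for $0\le j\le k$. If $\mu_0,\dots,\mu_{j-1}$ all exceed $\eta/\delta$, then $z^j$ and $q^j$ are supported in $S$, and there is a $j$-element set $J\subset S$ with

$$q_i^j\ge\mu_j\ \ (i\in J),\qquad \mu_j\le\eta+\max_{i\notin J}|x_i-z_i^j|.\tag{9}$$

For $j=0$ this follows from $\|D\|\le1$. Assume the conclusion for some $j<k$, and suppose that $\mu_j>\eta/\delta$.

The vector $x'=(x-z^j)/\mu_j$ is supported in $S$, and

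$$\|r^j/\mu_j-Dx'\|=\eta/\mu_j<\delta.$$

So (5) applies to $x'$ at every grid point within $\delta$ of $r^j/\mu_j$. By (9), some $i^*\notin J$ has $|x'_{i^*}|\ge1-\delta\ge1/2$. In particular, $i^*\in S$.

Proposition 5 now shows that $p(r^j)$ is supported in $S$ and that $p_{i^*}(r^j)=\mu_j$. Hence $q^{j+1}$ and $z^{j+1}$ are supported in $S$. Also, $q_i^{j+1}=\mu_j\ge\mu_{j+1}$ on $J'=J\cup\{i^*\}$.

By (4),

$$\|x-z^j\|\le K(\mu_j+\eta)\le2K\mu_j.$$

So the vector that equals $x$ on $J'$ and $z^{j+1}$ elsewhere is feasible for (7). Its objective value is at most $\eta+\max_{i\notin J'}|x_i-z_i^{j+1}|$, and this bounds $\mu_{j+1}$. The claim is proved.

If the hypothesis of the claim holds for $j=k$, then $J=S$, and (9) gives $\mu_k\le\eta$. In all cases, therefore, there is a first $j\le k$ with $\mu_j\le\eta/\delta$. For this $j$ the vector $z^j$ is supported in $S$, so $\|z^j-x\|\le2K\eta/\delta$. Applying (8) to the remaining steps, we get

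$$\|z^k-x\|\le(2k+2)K\eta/\delta,\qquad\|y-Dz^k\|\le\eta/\delta.\tag{10}$$

It remains to produce a norm. Take a second copy of the chain, with input $-y$ and result $\tilde z^k$. Join each program of the first copy to its counterpart in the second, adding their objectives. This gives a new chain. The second copy satisfies (10) for $-x$ and $-y$. So in every run, $\bar z=(z^k-\tilde z^k)/2$ satisfies (10) in place of $z^k$.

Append one last program:

$$\text{minimize }\|z-\bar z\|\quad\text{subject to } Dz=y.$$

By (4) and (10), its optimum in a run is at most $K\eta/\delta$. Hence the vector $z$ of every run satisfies (6).

Merge this chain by Proposition 4, and substitute $Dz$ for $y$ throughout. Define $R(z)$ as $\|Dz\|$ plus the minimum of the merged objective over all variables other than $z$. Then $R$ has the form (1) and is finite, nonnegative and convex. It is positively homogeneous because all the constraints are homogeneous. Exchanging the two copies shows that $R(-z)=R(z)$.

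Up to the constant $\|y\|$, problem $(P_R)$ is the merged program with input $y$. Its solutions therefore come from runs and satisfy (6). If $R(z)=0$, then $Dz=0$ and $z$ solves $(P_R)$ for $y=0$. By (6) with $x=0$, this forces $z=0$. So $R$ is a norm.

Each of the $k$ steps uses $O(N^2s)$ variables and inequalities. In the rational case, the linear forms of the chain arise from polynomially many additions and multiplications by constants of polynomial length. Their coefficients thus have polynomial length, and so do the weights $\Omega^{-t}$. ∎

If size is disregarded, Proposition 6 shows that uniqueness alone suffices. Suppose that every $2k$ columns of a real dictionary are independent. At each grid point choose, if there is one, some $x'\in\Sigma_k$ with $\|\tilde y-Dx'\|\le2\delta$, and return $\{i:|x'_i|>1/4\}$. For small $\delta$, any two such vectors $x'$ differ by less than $1/4$, so this table is a locator. Hence a $k$-exact LP norm exists.

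To control the size we need small locators. The next proposition obtains one from any exact algorithm, even one with no tolerance for noise.

**Proposition 7:** Let $D$ be rational with $\|D\|\le1$, and let every $2k$ columns be independent. In polynomial time one can compute an integer $K$ satisfying (4) and a precision $\delta$ with the following property. There is a polynomial-time map from grid points $\tilde y$ to integer vectors $v$ such that, whenever $x\in\Sigma_k$ and $\|\tilde y-Dx\|\le2\delta$, we have $v=Dx^*$ for a unique $x^*\in\Sigma_k$. The set $I(\tilde y)=\operatorname{supp}x^*$ satisfies (5).

*Proof:* By Cramer's rule, we can choose $K$ of polynomial length that satisfies (4) and one further condition. For every set of columns, the orthogonal complement of their span is spanned by integer vectors $w$ with $\|w\|_1\le K$.

Given a rational $\tilde y\in\mathbb R^N$ and a rational $\epsilon\in(0,1)$, the algorithm of [19, Proposition 1.39] finds in polynomial time an integer $d$ and an integer vector $v$ with

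$$\|v-d\tilde y\|\le\epsilon,\qquad1\le d\le2^{N(N+1)/4}\epsilon^{-N}.$$

Take $\epsilon=1/(8K)$, so that $d\le Q=2^{N^2}(8K)^N$. Let $\delta$ be the largest power of two not exceeding $1/(16KQ)$. If $\|\tilde y-Dx\|\le2\delta$, then

$$\|v-dDx\|\le\epsilon+2Q\delta\le1/(4K).$$

Let $w$ be one of the integer vectors attached to the columns in $\operatorname{supp}x$. The integer $w^Tv$ has modulus at most $1/4$, so it is zero. Hence $v=Dx^*$ with $\operatorname{supp}x^*\subset\operatorname{supp}x$. This $x^*$ is unique in $\Sigma_k$ because every $2k$ columns are independent.

By (4), $\|x^*-dx\|\le1/4$. Thus $x_i^*\ne0$ whenever $|x_i|\ge1/2$. ∎

A pair of orthonormal bases need not be rational, so for pairs we construct a locator directly.

**Proposition 8:** Let $\Phi,\Psi$ be real orthogonal matrices, and suppose that $\sigma=1-kM>0$. Then $D=[\Phi,\Psi]/(2N)$ satisfies (4) with $K=\lceil2N^2/\sigma\rceil$. It has a locator with $1/\delta=O(NK^2)$ and with size polynomial in $N$ and $\log(1/\sigma)$.

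*Proof:* For $h=(v,w)\in\mathbb R^{2N}$, put $\zeta=\|\Phi v+\Psi w\|_2$. Then $\zeta\le\sigma K\|Dh\|$. As in [2], [3],

$$\|v\|\le M\|w\|_1+\zeta,\qquad\|w\|\le M\|v\|_1+\zeta.\tag{11}$$

If $h\in\Sigma_{2k}$, the Cauchy–Schwarz inequality gives

$$\zeta^2\ge\|h\|_2^2-2M\|v\|_1\|w\|_1\ge\sigma\|h\|_2^2.$$

Hence

$$\|h\|\le K\|Dh\|\qquad(h\in\Sigma_{2k}).\tag{12}$$

Clearly $\|D\|\le1$. The last part of (4) follows by taking $z=(2N\Phi^Ty,0)$.

Let $\delta$ be the largest power of two below $1/(216NK^2)$. Round the entries of $D$ to obtain a rational $D'$ with $\|D-D'\|\le\delta/(4K)$.

Given $\tilde y$, consider each splitting $k=k_1+k_2$ into nonnegative integers. Put $\lambda_1=k+2k_2$ and $\lambda_2=k+2k_1$, and solve, for $z=(z',z'')$,

$$\text{minimize }\lambda_1\|z'\|_1+\lambda_2\|z''\|_1\quad\text{subject to }\|z\|\le4K,\ \ \|D'z-\tilde y\|\le3\delta.\tag{13}$$

Whenever (13) is feasible, keep the $k$ entries of largest modulus of its solution and set the others to zero. Among these candidates, let $\hat x$ minimize $\|D'\hat x-\tilde y\|$. Return $\{i:|\hat x_i|>1/4\}$, or the empty set if there is no candidate. This takes time polynomial in $N$ and $\log K$, so a circuit of the stated size performs it.

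To verify (5), let $x\in\Sigma_k$ and $\|\tilde y-Dx\|\le2\delta$. Then $\|Dx\|\le4$, so $\|x\|\le4K$, and $x$ is feasible for (13). Choose a splitting such that $x$ has at most $k_1$ terms in $\Phi$ and at most $k_2$ in $\Psi$. Let $z=x+h$ be the corresponding solution, with $h=(v,w)$. Then $\|Dh\|\le6\delta$.

Since $4k_1k_2\le k^2$, we have $2\lambda_1k_1\le k\lambda_2$ and $2\lambda_2k_2\le k\lambda_1$. The optimality of $z$, the triangle inequality and (11) give

$$\lambda_1\|v\|_1+\lambda_2\|w\|_1\le2\lambda_1k_1\|v\|+2\lambda_2k_2\|w\|\le kM\big(\lambda_1\|v\|_1+\lambda_2\|w\|_1\big)+4k^2\zeta.$$

As $\lambda_1,\lambda_2\ge k$, we obtain $\|h\|\le4k\zeta/\sigma\le24NK\delta$.

Keeping the $k$ largest entries at most doubles this error. So some candidate has residual at most $51NK\delta$, and therefore $\|D(\hat x-x)\|\le54NK\delta$. By (12),

$$\|\hat x-x\|\le54NK^2\delta<1/4,$$

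which implies (5). ∎

Propositions 6 and 7 now give the main result.

**Theorem 9:** Let $\mathcal F$ be any family of pairs $(D,k)$, where $D$ is a rational dictionary with at least $2k$ columns and every $2k$ columns are linearly independent. The following are equivalent.

1. There is a polynomial-time algorithm that, given $(D,k)\in\mathcal F$ and a rational $y\in D\Sigma_k$, solves $(P_0)$.
2. There is a polynomial-time algorithm that, given only $(D,k)\in\mathcal F$, returns a rational LP norm that is $k$-exact for $D$.

The equivalence also holds nonuniformly. In that form, 1) asks for circuits depending on $(D,k)$, of size polynomial in the lengths of $D$ and $y$. Statement 2) asks only that $k$-exact rational LP norms of polynomial length exist.

*Proof:* Under 2), problem $(P_R)$ is a rational linear program of polynomial length. It can be solved in polynomial time [18], and its solution solves $(P_0)$.

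Assume 1), and rescale $D$ so that $\|D\|\le1$. Compose the map of Proposition 7 with the given algorithm and return the support of its answer. Stop the algorithm at its time bound, since $v$ may lie outside $D\Sigma_k$. The standard simulation of algorithms by circuits turns this procedure, in polynomial time, into a locator. Proposition 6 then gives 2).

The same two arguments apply when algorithms are replaced by circuits. ∎

Finding a $k$-sparse rational representation is an NP search problem. So, for any family as in Theorem 9, a lower bound on the size of $k$-exact LP norms that is superpolynomial in the length of $D$ would prove $\mathrm{NP}\not\subset\mathrm{P/poly}$. We finish with three unconditional consequences.

**Corollary 10:**

1. For every pair of real orthonormal bases and every $k<1/M$, there is a $k$-exact LP norm of size polynomial in $N$ and $\log\frac1{1-kM}$. Its constant in (6) is polynomial in $N/(1-kM)$.
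2. For $2k\le N\le n$, the Vandermonde dictionary $V=(j^l)_{0\le l<N,\ 1\le j\le n}$ has a $k$-exact LP norm that can be constructed in time polynomial in $n$.
3. For every $N\ge2$, there is an explicit pair of orthonormal bases with an $\lfloor N/2\rfloor$-exact LP norm of size polynomial in $N$.

*Proof:* Part 1) follows from Propositions 6 and 8.

For 2), we recall Prony's method. Given $y=Vx$ with $x\in\Sigma_k$, find a nonzero vector $c$ with $\sum_{i=0}^kc_iy_{l+i}=0$ for $0\le l<k$. The polynomial $C(t)=\sum_ic_it^i$ satisfies $\sum_jx_jC(j)j^l=0$ for $0\le l<k$. Hence it vanishes on $\operatorname{supp}x$. It has at most $k$ roots among $1,\dots,n$, and solving a linear system on those columns gives $x$. Now apply Theorem 9.

For 3), put $\omega_j=\binom{2N-1}{j-1}$ for $1\le j\le2N$. Every polynomial $P$ of degree at most $2N-2$ satisfies $\sum_j(-1)^j\omega_jP(j)=0$. So the even nodes and the odd nodes, with weights $\omega_j$, define the same inner product on the polynomials of degree less than $N$.

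Let $P_0,\dots,P_{N-1}$ be an orthonormal basis for this inner product. The even columns of the matrix $(\sqrt{\omega_j}P_l(j))_{l,j}$ form an orthonormal basis of $\mathbb R^N$, and so do the odd columns. This matrix equals $EV\Lambda$, where $E$ is invertible, $V$ is as in 2) with $n=2N$, and $\Lambda=\operatorname{diag}(\sqrt{\omega_j})$. If $R$ is the norm from 2), then $z\mapsto R(\Lambda z)$ is the required norm. ∎

These sparsity ranges cannot be enlarged in general. In the Hadamard pair of order $4^r$, the indicator of a subspace with $2^r$ elements has two representations with $1/M$ terms each. In any dictionary with $n>N$, uniqueness fails once $2k>N$.

## III. CONCLUSION

We have asked when the search for a sparse representation can be replaced by a linear program. If the penalty sees only the magnitudes of the coefficients, the constant $\sqrt2-0.5$ of [2], [3] cannot be improved, and the logarithmic factor in the number of measurements cannot be removed.

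Neither restriction is caused by convexity or by linear programming. LP norms adapted to the dictionary reach the bound $1/M$ and need only $2k$ measurements. For rational dictionaries in the uniqueness range, they match every polynomial-time algorithm.

Our programs are large, and their objective weights span an exponential range, so we do not propose them for numerical use. We leave open whether the bound $1/M$ can be reached by a simple program with coefficients of moderate size.
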